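\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tall}{\mathcal{T}_{T^*}}
\newcommand{\Tsub}{\mathcal{T}^{sub}_{T^*}}
\newcommand{\Tex}{\mathcal{T}^{ex}_{T^*}}
\newcommand{\qm}{q_{\max}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Exact Recoverable Class and Minimax Sample Complexity of Tree Markov Random Fields under Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree-structured Markov random field on $n$ variables, each taking $k$ values, is observed through $k$-ary symmetric channels with unknown and unequal error probabilities. Katiyar, Basu, Shah and Caramanis showed how to recover the tree up to exchanges of certain leaves with their parents, and stated that their class of candidate trees cannot be reduced. We show that it can be reduced for every $k\ge2$, sometimes from exponentially many trees to one, and we find the smallest recoverable class. A leaf can be exchanged with its parent exactly when the channel from the parent to the noisy leaf is an allowed symmetric channel, up to a permutation of the symbols. We then determine the minimax sample complexity of recovering this class, at every noise level, up to factors that depend only on $k$ and the smallest marginal probability. The rate is attained in polynomial time for each fixed $k$. Its dependence on the longest edge length $d_{\max}$ and the noise bound $\qm$ is $e^{2d_{\max}}(1-\qm)^{-6}$. The previous guarantee, for the larger class, was $e^{16d_{\max}}(1-\qm)^{-12(k-1)}$.
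\end{abstract}

\section{Introduction}

Tree-structured Markov random fields (MRFs) are among the few high-dimensional models whose graph can be learned both quickly and from few samples. With clean data, the Chow--Liu algorithm \cite{CL} does this. When each variable is read through its own noisy channel, that algorithm can converge to a wrong tree, and different trees can even produce the same noisy distribution. One then wants to know which trees are consistent with the observations, and how many samples are needed to find them.

Katiyar, Basu, Shah and Caramanis \cite{KBSC} studied both questions for the $k$-ary symmetric channel. The only possible ambiguity is the exchange of a leaf with its parent. Their main theorem \cite[Theorem 1]{KBSC} attaches to each leaf a matrix quadratic built from pairwise marginals. It shows that one can recover the class $\Tsub$, in which only the leaves whose quadratic has a root may be exchanged. It also states that every tree of $\Tsub$ explains the observations. Their upper and lower bounds on the number of samples are far apart (Table~\ref{tab}).

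This paper makes the following contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{Identifiability.} For every $k\ge2$ we determine the set $\Tex\subseteq\Tsub$ of trees consistent with the noisy distribution (Theorem~\ref{th:iden}). Marginals of three nodes determine it. The inclusion can be strict, so the theorem strengthens the recovery half of \cite[Theorem 1]{KBSC} and corrects its converse half.

\item \textbf{Limits of pairwise statistics.} For every $k\ge2$ there are $2^{\lfloor n/4\rfloor}$ models on different trees that have the same noisy pairwise marginals, although each tree is exactly identifiable (Theorem~\ref{th:pair}).

\item \textbf{Algorithm.} We recover $\Tex$ with time and sample size polynomial in $k$ (Section~\ref{sec:alg} and Theorem~\ref{th:ub}). The only model parameter that the algorithm uses is the noise bound $\qm$.

\item \textbf{Minimax sample complexity.} Put $\rho=e^{-d_{\max}}$, $\Delta=1-e^{-d_{\min}}$ and $\theta=1-\qm$, where $d_{\min}$ and $d_{\max}$ bound the edge lengths. Let $\tau$ be the margin by which the non-exchangeable leaves fail our criterion. Theorems~\ref{th:ub2} and~\ref{th:lb} show that the minimax sample complexity has order
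\begin{equation}\label{eq:rate}
N_1+N_2,\qquad
N_1=\frac{\qm+\Delta}{\rho^2\theta^4\Delta^2}\log\frac n\delta,\qquad
N_2=\frac{\qm+\tau}{\rho^2\theta^6\tau^2}\log\frac n\delta,
\end{equation}
where $\delta$ is the failure probability. The term $N_1$ is the minimax cost of recovering the tree up to arbitrary leaf exchanges. For $k=2$ this closes the gap between the bounds of Tandon, Yuan and Tan \cite{TYT}.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Finding the leaf clusters & Resolving them\\
\midrule
Upper bound \cite{KBSC} & $\rho^{-8}\theta^{-6(k-1)}\Delta^{-2}$ & $\rho^{-16}\theta^{-12(k-1)}t_0^{-2}$\\
Upper bound \cite{TYT}, $k=2$ & $\rho^{-8}\theta^{-6}\Delta^{-2}$ & \\
Upper bound implied by \cite{ACHKSZ} & $\rho^{-8}\theta^{-8}\Delta^{-2}$ & \\
Lower bounds \cite{KBSC,TYT} & $\rho^{-2/(k-1)}\theta^{-2}\Delta^{-1}$ & at most $t_0^{-2}$\\
\midrule
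This paper, both bounds & $\rho^{-2}\theta^{-4}(\qm+\Delta)\Delta^{-2}$ & $\rho^{-2}\theta^{-6}(\qm+\tau)\tau^{-2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case sample sizes, without logarithms and factors depending on $k$ and the smallest marginal probability. Here $t_0$ is the margin of \cite{KBSC}. Every leaf resolved there has margin at least $\min\{1,t_0/10\}$ in our sense (Proposition~\ref{pr:compare}).}
\label{tab}
\end{table}

\section{Related Work}

The relevant literature falls into three groups.

\noindent\textbf{Trees from clean samples:} Bresler and Karzand \cite{BK} showed that learning the tree of an Ising model without external field takes order $\rho^{-2}\Delta^{-1}\log n$ samples. The rate \eqref{eq:rate} reduces to this at $\qm=0$, where one can take $\tau=\Delta/2$ for such models.

\noindent\textbf{Trees under unknown noise:} Recovery up to leaf exchanges was introduced for Gaussian models in \cite{KHC} and for Ising models in \cite{KSC}. The Ising sample bounds were improved in \cite{TYT}. Casanellas, Garrote-L\'opez and Zwiernik \cite{CGZ} treat arbitrary invertible channels. They obtain the exact tree under the extra assumption that a parent is closer to its own noisy copy than to the noisy copies of its leaves. The closest work is \cite{KBSC}, which uses the form of the channel to tell a leaf from its parent. We keep its model, and its idea of testing a candidate parent by searching over that node's error probability.

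\noindent\textbf{Latent trees:} It is classical that three conditionally independent views determine a hidden variable up to relabeling \cite{Kruskal,Chang}. This principle is behind the necessity of our criterion. We prove it in a direct quantitative form, which gives the optimal rate. Our quartet test is the spectral test of Anandkumar et al.\ \cite{ACHKSZ}, applied to covariances. Their analysis needs all six matrices of a quartet to be estimated to within their least singular values. We show that on a path the test already succeeds at the accuracy needed for a single edge. To assemble the quartets we use a dyadic inference rule, as in Erd\H{o}s, Steel, Sz\'ekely and Warnow \cite{ESSW}, followed by the \textsc{Build} procedure of Aho, Sagiv, Szymanski and Ullman \cite{ASSU}.

\section{Problem Setup}

Let $T^*$ be a tree on $[n]$, with $n\ge3$. Let $\mathbf X=(X_1,\dots,X_n)\in[k]^n$, with $k\geq2$, factorize over $T^*$ as a root marginal times edge conditionals. We observe $N$ independent copies of $\mathbf X'$. Independently for each $i$, the variable $X_i'$ equals $X_i$ with probability $1-q_i$ and is a uniformly random symbol otherwise. The channel of node $i$ is thus $E_i=E(q_i)$, where
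\[
E(x)=(1-x)I+\tfrac xkO
\]
and $O$ is the all-ones matrix. Put $\theta_i=1-q_i$.

\paragraph{Notation.} We write $\pi_i$ for the PMF of $X_i$, and $P_i=\diag\pi_i$. The joint PMF matrix of $(X_i,X_j)$ is $P_{i,j}$, and $P_{i|j}=P_{i,j}P_j^{-1}$. A primed index refers to a noisy variable. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, the spectral norm is $\|\cdot\|$, and $\mathbf e_s$ is a standard basis vector. The singular values of $P_i^{-1/2}P_{i,j}P_j^{-1/2}$ lie in $[0,1]$ and are called the \emph{canonical correlations} of $(i,j)$. The information distance \cite{Lake} is
\[
d_{i,j}=-\log\big|\det\big(P_i^{-1/2}P_{i,j}P_j^{-1/2}\big)\big|.
\]
For an edge we call this its length. An edge is \emph{inner} if neither endpoint is a leaf.

\begin{assumption}\label{as:1}
$\pi_i(s)\ge\pmin>0$ for all $i$ and $s$.
\end{assumption}
\begin{assumption}\label{as:2}
All canonical correlations of every edge are at least $\rho>0$. Every inner edge has length at least $d_{\min}>0$. We put $\Delta=1-e^{-d_{\min}}$.
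\end{assumption}
\begin{assumption}\label{as:3}
$q_i\le\qm<1$ for all $i$. We put $\theta=1-\qm$.
\end{assumption}

The assumptions of \cite{KBSC} imply these. There, every edge has length between $d_{\min}$ and $d_{\max}$, and one can take $\rho=e^{-d_{\max}}$. The bound $\qm$ is known. A model is \emph{admissible} if it satisfies the three assumptions with this $\qm$ and some positive $\pmin,\rho,d_{\min}$.

\begin{definition}
The \emph{parent} of a leaf is its neighbor. A \emph{leaf cluster} consists of a parent and all leaves adjacent to it. For a set $\mathcal L$ of leaves, $\mathcal T(\mathcal L)$ is the set of trees obtained from $T^*$ by choosing at most one leaf of $\mathcal L$ in each cluster and exchanging its label with that of its parent. When $\mathcal L$ contains all leaves we write $\Tall$.
\end{definition}

\section{Identifiability Results}

We first reduce the problem to leaf clusters. We then give a test on three nodes that decides whether a member of a cluster can be its parent, and apply it to the whole tree.

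\subsection{Pairwise marginals determine the leaf clusters}

Let $H\subset\mathbb R^k$ be the space of vectors with coordinate sum zero. We regard the covariance $\Sigma_{i,j}=P_{i,j}-\pi_i\pi_j^\top$ as an operator on $H$, with $P_{i,i}=P_i$, and take its determinant and singular values there. Put $D_{i,j}=|\det\Sigma_{i',j'}|$. For distinct nodes, $ab|uv$ is a \emph{quartet} of $T^*$ if some edge separates $\{a,b\}$ from $\{u,v\}$. The order within the pairs, and the order of the pairs, is immaterial.

\begin{lemma}\label{le:quartet}
In an admissible model, $ab|uv$ is a quartet if and only if
\begin{equation}\label{eq:four}
D_{a,b}D_{u,v}>D_{a,u}D_{b,v}.
\end{equation}
Consequently the pairwise marginals of $\mathbf X'$ determine $\Tall$.
\end{lemma}

This is known \cite{KBSC,CGZ}. Appendix~\ref{ap:quartet} gives a proof under our assumptions.

\subsection{A rank test on three nodes}

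Let $c$ belong to a cluster with parent $p$, possibly with $c=p$. Undoing a symmetric channel of error probability $x\in[0,1)$ at $c$ gives the matrix
\[
F_c(x)=E(x)^{-1}P_{c'|p}=\frac1{1-x}\Big(P_{c'|p}-\frac xkO\Big).
\]
Its columns sum to one, but its entries may be negative. For the true parent, $F_p(q_p)=I$.

\begin{definition}
The \emph{margin} of a leaf $\ell$ is
\[
\tau_\ell=\min_{0\le x\le\qm}\ \min_{\Pi}\ \max_{t\in[k]}\ \tfrac12\big\|(F_\ell(x)-\Pi)\mathbf e_t\big\|_1,
\]
where $\Pi$ ranges over permutation matrices. The leaf is \emph{exchangeable} if $\tau_\ell=0$. We write $\mathcal L^{ex}$ for the set of exchangeable leaves, and $\Tex=\mathcal T(\mathcal L^{ex})$.
\end{definition}

We have $F_\ell(x)=\lambda P_{\ell|p}+(1-\lambda)O/k$ with $\lambda=\theta_\ell/(1-x)$. Hence $\ell$ is exchangeable if and only if
\begin{equation}\label{eq:crit}
P_{\ell|p}=\alpha\Pi+(1-\alpha)\frac Ok
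\quad\text{for some permutation matrix $\Pi$ and some }\ \frac{1-\qm}{1-q_\ell}\le\alpha\le1 .
\end{equation}

The matrix $F_c(x)$ is not observed. To test it, define for distinct nodes $a,b,c$ and $s\in[k]$ the observable matrix
\[
M_s^{a,b,c}(x)=\Big(\Pr(X_a'=i,\ X_b'=j,\ X_c'=s)\Big)_{i,j\in[k]}-\frac xkP_{a',b'}.
\]

\begin{lemma}\label{le:slice}
Let $a\neq c$ belong to a leaf cluster with parent $p$, and let $b\notin\{a,c\}$. Then
\begin{equation}\label{eq:slice}
M_s^{a,b,c}(x)=(1-x)\,P_{a'|p}\,\diag\big(\text{row $s$ of }F_c(x)\big)\,P_{p,b'}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $F_c(x)$ is a permutation matrix, then $M_s^{a,b,c}(x)$ has rank at most one for every $s$.
\item If $\ell$ is a leaf of the cluster and $b\ne\ell$ is adjacent to $p$, then for every $x\in[0,\qm]$,
\[
\max_s\sigma_2\big(M_s^{p,b,\ell}(x)\big)\ge\theta^3\pmin\,\rho\,\frac{\min\{\tau_\ell,1\}}k .
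\]
\end{enumerate}
\end{lemma}

\noindent\textit{Proof idea.} By \eqref{eq:slice}, a small second singular value forces each row of $F_\ell(x)$ to have at most one large entry. Since the columns sum to one, $F_\ell(x)$ is then close to a permutation matrix. The proof is in Appendix~\ref{ap:slice}.

\subsection{Extension to an arbitrary tree}

\begin{theorem}\label{th:iden}
Consider an admissible model on $T^*$ with any $k\ge2$. For a tree $\tilde T$ on $[n]$, the following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\tilde T\in\Tex$.
\item Some admissible model on $\tilde T$ produces the distribution of $\mathbf X'$.
\item Some admissible model on $\tilde T$ produces all three-node marginals of $\mathbf X'$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof idea.} Lemmas~\ref{le:quartet} and~\ref{le:slice} exclude every tree outside $\Tex$. Conversely, the edge of an exchangeable leaf can be absorbed into the noise of that leaf. The proof is in Appendix~\ref{ap:iden}. We also show there that if leaf edges are required to have positive length, as in \cite{KBSC}, the only change is that leaves with a noiseless parent are removed from $\mathcal L^{ex}$.

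\medskip
The matrices in \eqref{eq:crit} lie on $k!$ line segments in a space of dimension $k(k-1)\ge2$. So for every $k\ge2$, almost every model has an exactly identifiable tree.

We now compare with \cite{KBSC}. For $a,b,c$ as in Lemma~\ref{le:slice}, that paper uses
\[
\Phi_c(x)=\Big\|\frac{x^2}{k^2}(O-kI)-\frac xk\big(OP_{c'}+P_{c'}O-kP_{c'}-I\big)+P_{c',b'}P_{a',b'}^{-1}P_{a',c'}-P_{c'}\Big\|_F .
\]
It sets $\Tsub=\mathcal T(\mathcal L^{sub})$, where $\mathcal L^{sub}$ contains the leaves for which $\Phi_\ell$ vanishes somewhere on $[0,\qm]$. Its finite-sample guarantee assumes $\min_x\Phi_\ell(x)\ge t_0$ for the other leaves.

\begin{proposition}\label{pr:compare}
Let $f_1,\dots,f_k$ be the columns of $F_c(x)$. Then
\begin{equation}\label{eq:phi}
\Phi_c(x)=(1-x)^2\Big\|\sum_t\pi_p(t)\big(f_tf_t^\top-\diag f_t\big)\Big\|_F .
\end{equation}
Every leaf satisfies $\tau_\ell\ge\min\{1,\frac1{10}\min_{0\le x\le\qm}\Phi_\ell(x)\}$. In particular, $\Tex\subseteq\Tsub$.
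\end{proposition}

The proof is in Appendix~\ref{ap:iden}. The quadratic test asks that the sum in \eqref{eq:phi} vanish, whereas exchangeability makes every term vanish. The converse in \cite[Theorem 1]{KBSC} treats the identity $P_{a,b}=P_{a,c}P_c^{-1}P_{c,b}$ as equivalent to $X_a\perp X_b\mid X_c$. That identity is necessary for conditional independence but not sufficient.

\subsection{Examples}

\paragraph{Symmetric models.} If $P_{\ell|p}=\alpha I+(1-\alpha)O/k$ with $\alpha>0$, then $\ell$ is exchangeable exactly when $\alpha\theta_\ell\ge\theta$. This agrees with \cite{KBSC}.

\paragraph{A perturbed symmetric model with $k=3$.} Take a path $\ell-p-b$ with uniform marginals, all $q_i=0.1$, $\qm=0.7$, and
\[
P_{\ell|p}=P_{b|p}=A=\begin{pmatrix}0.6&0.3&0.1\\0.1&0.6&0.3\\0.3&0.1&0.6\end{pmatrix}.
\]
Here $AA^\top=0.19\,I+0.81\,O/3$. At $x=1-0.9\sqrt{0.19}<0.7$, the matrix $F_\ell(x)$ is orthogonal and its rows sum to one. So $\Phi_\ell(x)=0$ and $\ell\in\mathcal L^{sub}$. However, $A$ has three distinct entries, so \eqref{eq:crit} fails for every value of $\qm$. By Lemma~\ref{le:slice}, no Markov chain with $\ell$ in the middle produces $\mathbf X'$ under symmetric noise. This is a counterexample to the converse in \cite[Theorem 1]{KBSC}.

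\paragraph{Binary models.} For $k=2$, condition \eqref{eq:crit} requires $P_{\ell|p}$ to be a binary symmetric channel. The unidentifiability statement \cite[Theorem 2]{KSC}, which is rederived in \cite{KBSC}, therefore needs this hypothesis. It holds when there is no external field.

\paragraph{An exponential gap for every $k$.} No other pairwise statistic could replace the quadratic.

\begin{theorem}\label{th:pair}
Let $k\ge2$, $n\ge8$ and $0<\qm<1$. There are $2^{\lfloor n/4\rfloor}$ admissible models on distinct trees, with all edge lengths positive, whose noisy pairwise marginals coincide. For each of them, $\Tex=\{T^*\}$ and $|\Tsub|\ge2^{\lfloor n/4\rfloor}$.
\end{theorem}

The proof is in Appendix~\ref{ap:pair}.

\section{Algorithm}\label{sec:alg}

\textbf{Key idea.} We accept a quartet only when confidence intervals prove it, so with high probability all accepted quartets are true. It is then enough that the quartets given by paths with three edges are among them. This removes the need for distance thresholds. The rank test then finds the possible parents in each cluster.

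A \emph{block} is a non-leaf node together with its adjacent leaves, if any. Two blocks are linked if an inner edge joins them. The trees in $\Tall$ are obtained from this \emph{block tree} by choosing a center in every block, joining the centers of linked blocks, and attaching the other nodes to their centers.

\paragraph{Assembling quartets.} Given a set $\mathcal Q$ of quartets, \textsc{Assemble}$(\mathcal Q)$ fixes a node $r$ and does the following.
\begin{enumerate}[leftmargin=*]
\item Compute the smallest set $\mathcal R$ of ordered triples of nodes other than $r$ such that $rb|uv\in\mathcal Q$ implies $(b,u,v)\in\mathcal R$, and
\[
(b,u,v)\in\mathcal R,\quad bu|vz\in\mathcal Q,\quad z\neq r\qquad\Longrightarrow\qquad(u,v,z)\in\mathcal R .
\]
\item Call \textsc{Build}$([n]\setminus\{r\})$ and add $r$ to the block created by this first call. The procedure \textsc{Build}$(S)$ forms the graph on $S$ that joins $u$ and $v$ whenever $(b,u,v)\in\mathcal R$ for some $b\in S$. Its isolated vertices form a block; if there are none, the procedure reports failure. It calls \textsc{Build} on every other component and links the blocks created by these calls to its own.
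\end{enumerate}

\begin{lemma}\label{le:assemble}
Suppose that $\mathcal Q$ contains only quartets of $T^*$, and contains $ab|uv$ for every path $a-b-u-v$ with three edges. Then \textsc{Assemble}$(\mathcal Q)$ returns the block tree of $T^*$ in time $\mathcal O(n^4)$.
\end{lemma}

The proof is in Appendix~\ref{ap:quartet}.

\paragraph{Finite sample algorithm.} The inputs of \textsc{Recover} are the samples, $\qm$ and $\delta$. Hats denote empirical quantities. Put $\varepsilon=2\sqrt{\log(n^3/\delta)/N}$.
\begin{enumerate}[leftmargin=*]
\item For every pair of nodes compute
\[
L_{i,j}=\prod_{t=1}^{k-1}\big(\sigma_t(\hat\Sigma_{i',j'})-3\varepsilon\big)_+,\qquad
U_{i,j}=\prod_{t=1}^{k-1}\big(\sigma_t(\hat\Sigma_{i',j'})+3\varepsilon\big).
\]
\item For all distinct $a,b,u,v$, put $ab|uv$ in $\mathcal Q$ if $L_{a,b}L_{u,v}>U_{a,u}U_{b,v}$. Run \textsc{Assemble}$(\mathcal Q)$.
\item Keep $c$ as a possible center of its block if, for every other node $a$ of the block and every $b\notin\{a,c\}$, some multiple $x\in[0,\qm]$ of $\varepsilon$ satisfies $\max_s\sigma_2(\hat M_s^{a,b,c}(x))\le2\varepsilon$.
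\end{enumerate}
The output is the block tree with the lists of possible centers, which represents a class of trees. The running time is $\mathcal O(n^4+n^3N\operatorname{poly}(k))$.

\section{Sample Complexity Results}

\begin{theorem}[Upper bound with explicit constants]\label{th:ub}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $0<\delta<1$ and $0<\tau\le1$. If
\begin{equation}\label{eq:n1}
N\ge\frac{2304\,k^2}{\pmin^2\,\rho^2\theta^4\Delta^2}\log\frac{n^3}\delta,
\end{equation}
then, with probability at least $1-\delta$, \textsc{Recover} finds the block tree of $T^*$ and outputs $\mathcal T(\hat{\mathcal L})$ for a set of leaves $\hat{\mathcal L}\supseteq\mathcal L^{ex}$. If in addition
\begin{equation}\label{eq:n2}
N\ge\frac{64\,k^2}{\pmin^2\,\rho^2\theta^6\tau^2}\log\frac{n^3}\delta,
\end{equation}
then, on the same event, $\hat{\mathcal L}$ contains no leaf of margin at least $\tau$.
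\end{theorem}

If no leaf has $0<\tau_\ell<\tau$, the output is therefore exactly $\Tex$. Under the assumptions of \cite[Theorem 4]{KBSC}, the choice $\tau=\min\{1,t_0/10\}$ gives an output that contains $T^*$ and is contained in $\Tsub$.

When the noise is small, the test statistics have small variance in the hardest cases. Tests that adapt to this variance give the rates $N_1$ and $N_2$ of \eqref{eq:rate}.

\begin{theorem}[Upper bound at every noise level]\label{th:ub2}
There are a constant $C=C(k,\pmin)$ and a variant of \textsc{Recover}, with the same inputs, for which Theorem~\ref{th:ub} holds with \eqref{eq:n1} replaced by $N\ge CN_1$ and \eqref{eq:n2} by $N\ge CN_2$. For fixed $k$ it runs in time polynomial in $n$ and $N$.
\end{theorem}

Both theorems are proved in Appendix~\ref{ap:ub}. For the converse, put $\rho=e^{-d_{\max}}$. Let $\mathcal M$ be the class of models that satisfy Assumptions~\ref{as:1}--\ref{as:3}, have all edge lengths at most $d_{\max}$, and have no leaf with $0<\tau_\ell<\tau$.

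\begin{theorem}[Lower bound]\label{th:lb}
For every $k\ge2$ there is $c_k>0$ with the following property. Let $0\le\qm<1$, $n\ge8$, $\delta\le\frac14$, $\pmin\le\frac1{2k}$, $0<\tau\le\frac1{8k^2}$ and $d_{\max}\ge\max\{d_{\min},k\log2\}$. Consider estimators that succeed with probability at least $1-\delta$ on every model of $\mathcal M$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Returning a tree of $\Tall$ requires $N\ge c_kN_1$.
\item Returning a tree of $\Tex$ requires $N\ge c_k(N_1+N_2)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof idea.} We attach many small subtrees to a weakly correlated path and modify one of them. For $N_1$ we exchange the endpoints of a short inner edge. For $N_2$, in the main case, we exchange a leaf with its parent while preserving every pairwise marginal. Only moments of order three and higher then change, which produces the factor $\theta^{-6}$. The proof is in Appendix~\ref{ap:lb}.

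\medskip
In this range of parameters, the minimax sample complexity is thus of order $N_1$ for $\Tall$ and of order $N_1+N_2$ for $\Tex$. For $k=2$ the models used in part (a) are Ising models without external field, with all edge correlations in $[\rho,1-\Delta]$. So $N_1$ is also the minimax rate in the setting of \cite{TYT}. We do not claim that the dependence on $k$ and $\pmin$ is optimal.

\appendix

\section{Proofs of Lemmas~\ref{le:quartet} and~\ref{le:assemble}}\label{ap:quartet}

\paragraph{Covariances.} For $y\in H$,
\[
y^\top\Sigma_{i,i}\,y=\min_m\sum_s\pi_i(s)(y_s-m)^2\ge\pmin\|y\|_2^2 .
\]
So we may define on $H$
\[
C_{i,j}=\Sigma_{i,i}^{-1/2}\Sigma_{i,j}\Sigma_{j,j}^{-1/2},\qquad W_i=\theta_i\Sigma_{i,i}^{1/2},\qquad w_i=\det W_i .
\]
The matrix $P_i^{-1/2}P_{i,j}P_j^{-1/2}$ represents the map $g\mapsto\E[g(X_j)\mid X_i]$ in orthonormal coordinates. The operator $C_{i,j}$ represents its restriction to functions of mean zero, and the constants contribute one singular value equal to $1$. Hence the singular values of $C_{i,j}$ are the other $k-1$ canonical correlations, and $|\det C_{i,j}|=e^{-d_{i,j}}$.

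If $b$ lies on the path from $a$ to $u$, conditional expectations compose, so $C_{a,u}=C_{a,b}C_{b,u}$. In particular $d$ is additive along paths. Finally, for $i\ne j$ we have $\Sigma_{i',j'}=E_i\Sigma_{i,j}E_j$, and $E_i$ acts on $H$ as the scalar $\theta_i$. Therefore
\begin{equation}\label{eq:cov}
\Sigma_{i',j'}=W_iC_{i,j}W_j,\qquad D_{i,j}=w_iw_je^{-d_{i,j}},\qquad\|W_i^{-1}\|\le\frac1{\theta\sqrt{\pmin}} .
\end{equation}

We also use the following property of a tree. If $\{A,A^c\}$ and $\{B,B^c\}$ are the vertex partitions given by two edges, then one of the four intersections of their parts is empty.

\begin{proof}[Proof of Lemma~\ref{le:assemble}]
First we show that $rb|uv$ is a quartet for every $(b,u,v)\in\mathcal R$. It suffices to check the closure rule. Let $A$ be a side of an edge that contains $r,b$ but not $u,v$. Let $B$ be a side that contains $b,u$ but not $v,z$. The sets $A\cap B$, $A^c\cap B$ and $A^c\cap B^c$ contain $b$, $u$ and $v$ respectively. So $A\cap B^c=\emptyset$, which gives $r\in B$. Thus $ru|vz$ is a quartet.

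Root $T^*$ at $r$, and let $V_i$ consist of $i$ and its descendants. Every downward path $b-u-v$ with $b\ne r$ has $(b,u,v)\in\mathcal R$. Indeed, if $b$ is a child of $r$, then $rb|uv\in\mathcal Q$. Otherwise let $a$ be the node above $b$. By induction on depth $(a,b,u)\in\mathcal R$, and $ab|uv\in\mathcal Q$, so the rule applies.

Consider \textsc{Build}$(V_i)$ for a non-leaf $i\ne r$. If it joins $u$ and $v$ because of $b\in V_i$, then some $V_z$ contains $u,v$ but not $b$. This $V_z$ meets $V_i$ without containing it, so it lies in $V_j$ for a child $j$ of $i$. Conversely, the endpoints of every downward edge $u-v$ inside such a $V_j$ are joined, because the node above $u$ belongs to $V_i$. So the components are $\{i\}$ and the sets $V_j$. The isolated vertices are $i$ and its leaf children.

If $r$ is a leaf, the first call has this form, and adding $r$ completes the block. If $r$ is not a leaf, the components in the first call are the sets $V_j$ for the children $j$ of $r$. The argument is the same, except for a downward edge $j-v$. For that edge take another child $b$ of $r$; the path $b-r-j-v$ gives $(b,j,v)\in\mathcal R$. So every call creates one block of $T^*$, with the correct links.

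The set $\mathcal R$ is computed by a search in a directed graph with $\mathcal O(n^4)$ arcs. There are at most $n$ calls to \textsc{Build}, each taking time $\mathcal O(n^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:quartet}]
By \eqref{eq:cov}, inequality \eqref{eq:four} says that $d_{a,u}+d_{b,v}-d_{a,b}-d_{u,v}>0$. An edge contributes twice its length to this sum if it separates $\{a,b\}$ from $\{u,v\}$. It contributes minus twice its length if it separates $\{a,u\}$ from $\{b,v\}$, and zero otherwise. A tree cannot have edges of both of the first two kinds. Such edges are inner, so they have positive length. This proves the equivalence. Lemma~\ref{le:assemble}, applied to the set of all quartets, gives the last assertion.
\end{proof}

\section{Proof of Lemma~\ref{le:slice}}\label{ap:slice}

Each of $a$ and $c$ is either $p$ or a leaf adjacent to $p$. So $X_a',X_b',X_c'$ are conditionally independent given $X_p$, and entry $(i,j)$ of $M_s^{a,b,c}(x)$ equals
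\[
\sum_t\Pr(X_a'=i\mid X_p=t)\Big(\Pr(X_c'=s\mid X_p=t)-\frac xk\Big)\Pr(X_p=t,\ X_b'=j).
\]
This is \eqref{eq:slice}. Part (a) follows, since the diagonal factor then has one nonzero entry. So far we have used only conditional independence.

For (b), write $F=F_\ell(x)$. In each row of $F$ take the second largest modulus of an entry, and let $\gamma$ be the largest of these $k$ numbers. Thus each row has at most one entry of modulus greater than $\gamma$.

Suppose that $\gamma<1/k$. Every column sums to one, so it has an entry of modulus greater than $\gamma$. There are at most $k$ such entries in total, so they form the support of a permutation matrix $\Pi$. Using the column sums again,
\begin{equation}\label{eq:perm}
|F_{s,t}|\le\gamma\ \text{ if }\Pi_{s,t}=0,\qquad|F_{s,t}-1|\le(k-1)\gamma\ \text{ if }\Pi_{s,t}=1 .
\end{equation}
Hence $\tau_\ell\le(k-1)\gamma$ when $\gamma<1/k$. In all cases, therefore, $\gamma\ge\min\{\tau_\ell,1\}/k$.

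The least singular value of $P_{p'|p}=E_p$ is $\theta_p\ge\theta$. That of $P_{p,b'}=P_{p,b}E_b$ is at least $\pmin\rho\,\theta$, by Assumptions~\ref{as:1}--\ref{as:3}. For a row $s$ that attains $\gamma$, identity \eqref{eq:slice} gives
\begin{equation}\label{eq:gamma}
\sigma_2\big(M_s^{p,b,\ell}(x)\big)\ge(1-x)\,\sigma_k(E_p)\,\gamma\,\sigma_k(P_{p,b'})\ge\theta^3\pmin\rho\,\gamma .
\end{equation}
This proves (b). \qed

\section{Proofs of Theorem~\ref{th:iden} and Proposition~\ref{pr:compare}}\label{ap:iden}

\begin{proof}[Proof of Theorem~\ref{th:iden}]
Clearly (ii) implies (iii).

Assume (iii). By Lemma~\ref{le:quartet}, $\tilde T\in\Tall$. Suppose that $\tilde T$ exchanges the leaf $\ell$ with its parent $p$, and let $b\ne\ell$ be a neighbor of $p$ in $T^*$. In the model on $\tilde T$, the node $\ell$ is the parent of a cluster that contains $p$, and it has some error probability $x\le\qm$. Lemma~\ref{le:slice}(a), applied to that model, shows that every $M_s^{p,b,\ell}(x)$ has rank at most one. These matrices are the same in both models. Lemma~\ref{le:slice}(b), applied to the model on $T^*$, gives $\tau_\ell=0$. This proves (i).

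Assume (i), and let $\Lambda$ be the set of leaves exchanged in $\tilde T$. For $\ell\in\Lambda$ with parent $p$, choose $x_\ell\in[0,\qm]$ and a permutation $\phi_\ell$ of $[k]$ such that $P_{\ell'|p}\mathbf e_t=E(x_\ell)\mathbf e_{\phi_\ell(t)}$ for all $t$. Define
\[
\tilde X_\ell=\phi_\ell(X_p),\quad\tilde q_\ell=x_\ell\quad(\ell\in\Lambda),\qquad
\tilde X_i=X_i,\quad\tilde q_i=q_i\quad(i\notin\Lambda).
\]
The vector $\tilde{\mathbf X}$ arises from $\mathbf X$ by three operations for each $\ell\in\Lambda$. We delete the leaf $\ell$. We rename the node $p$ as $\ell$ and relabel its states by $\phi_\ell$. We attach to it a new leaf $p$ that carries $\phi_\ell^{-1}(\tilde X_\ell)$. So $\tilde{\mathbf X}$ factorizes over $\tilde T$. The new leaf edges have all canonical correlations equal to one. All other edges, including the inner ones, keep theirs. The model is therefore admissible. Given $(X_i)_{i\notin\Lambda}$, the observations are independent in both models, and each has the same conditional law in both. This proves (ii).
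\end{proof}

\paragraph{Leaf edges of positive length.} Suppose that both the true model and its competitors must have all edge lengths positive. If $q_p>0$, modify the construction by taking $\tilde X_p=X_p'$ and $\tilde q_p=0$. The observations are unchanged. The matrix of the new leaf edge is invertible with positive entries, so its normalized form is not orthogonal and the edge has positive finite length.

If $q_p=0$, the exchange is impossible. Attach each noisy variable to its node by an edge and use additivity. For any third node $b$, the observable quantity $d_{p',\ell'}+d_{p',b'}-d_{\ell',b'}$ equals $2d_{p,p'}=0$. In a model where $p$ is a leaf with parent $\ell$, it is at least twice the length of that edge.

\begin{proof}[Proof of Proposition~\ref{pr:compare}]
Put $B=P_{c'|p}$. By conditional independence given $X_p$,
\[
P_{c',b'}P_{a',b'}^{-1}P_{a',c'}=(BP_{p,b'})(P_{a'|p}P_{p,b'})^{-1}(P_{a'|p}P_pB^\top)=BP_pB^\top .
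\]
Write $F=F_c(x)$. Since $BP_pO=P_{c'}O$ and $OP_pO=O$,
\begin{align*}
(1-x)^2FP_pF^\top&=BP_pB^\top-\tfrac xk(OP_{c'}+P_{c'}O)+\tfrac{x^2}{k^2}O,\\
(1-x)^2\diag(F\pi_p)&=(1-x)\big(P_{c'}-\tfrac xkI\big).
\end{align*}
The difference of the right sides is the matrix in the definition of $\Phi_c$. This proves \eqref{eq:phi}.

Suppose that $\tau_\ell\le1$, and take $x$ and $\Pi$ that attain it. Each column has the form $f_t=\mathbf e+g$, with $\mathbf e$ a basis vector and $\|g\|_2\le2\tau_\ell$. Then
\[
\|f_tf_t^\top-\diag f_t\|_F=\|\mathbf eg^\top+g\mathbf e^\top+gg^\top-\diag g\|_F\le3\|g\|_2+\|g\|_2^2\le10\tau_\ell .
\]
Hence $\Phi_\ell(x)\le10\tau_\ell$.
\end{proof}

\section{Sample Complexity Upper Bounds}\label{ap:ub}

\subsection{Proof of Theorem~\ref{th:ub}}

\paragraph{Concentration.} The Euclidean error of an empirical PMF has mean at most $N^{-1/2}$, and changing one sample changes it by at most $\sqrt2/N$. By McDiarmid's inequality it exceeds $N^{-1/2}+t$ with probability at most $e^{-Nt^2}$. So with probability at least $1-\delta$, the empirical PMF of every set of at most three nodes has Euclidean error at most $\varepsilon$. We work on this event.

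Then $\|\hat\Sigma_{i',j'}-\Sigma_{i',j'}\|\le3\varepsilon$, and Weyl's inequality gives
\begin{equation}\label{eq:LU}
\prod_t\big(\sigma_t(\Sigma_{i',j'})-6\varepsilon\big)_+\le L_{i,j}\le D_{i,j}\le U_{i,j}\le\prod_t\big(\sigma_t(\Sigma_{i',j'})+6\varepsilon\big).
\end{equation}
By Lemma~\ref{le:quartet}, every member of $\mathcal Q$ is a quartet of $T^*$.

\paragraph{Paths are accepted.} Put $\xi=6\varepsilon/(\theta^2\pmin\rho)$. Condition \eqref{eq:n1} gives $\xi\le\Delta/(4k)$. Let $a-b-u-v$ be a path. By \eqref{eq:cov}, all singular values of $\Sigma_{a',b'}$ are at least $\theta^2\pmin\rho$. Hence
\begin{equation}\label{eq:L}
L_{a,b}\ge(1-\xi)^{k-1}D_{a,b}\ge(1-\Delta/4)\,w_aw_be^{-d_{a,b}} .
\end{equation}

The singular values of $\Sigma_{a',u'}$ may be much smaller than $\varepsilon$, but we only need an upper bound on $U_{a,u}$. By the singular value decomposition, the last product in \eqref{eq:LU} equals $|\det(\Sigma_{a',u'}+R)|$ for some $R$ with $\|R\|=6\varepsilon$. We have
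\[
\Sigma_{a',u'}+R=W_aC_{a,b}\,(C_{b,u}+R')\,W_u,\qquad R'=C_{a,b}^{-1}W_a^{-1}RW_u^{-1},\qquad\|R'\|\le\xi .
\]
The singular values of $C_{b,u}$ are at most one, and the edge $bu$ is inner. Therefore
\[
|\det(C_{b,u}+R')|\le\prod_t\big(\sigma_t(C_{b,u})+\xi\big)\le e^{-d_{b,u}}+(1+\xi)^{k-1}-1\le1-\Delta+\big(e^{\Delta/4}-1\big)\le1-\Delta/2 .
\]
It follows that
\begin{equation}\label{eq:U}
U_{a,u}\le(1-\Delta/2)\,w_aw_ue^{-d_{a,b}} .
\end{equation}
Apply \eqref{eq:L} and \eqref{eq:U} also to the reversed path, and multiply. This gives
\[
\frac{L_{a,b}L_{u,v}}{U_{a,u}U_{b,v}}\ge\Big(\frac{1-\Delta/4}{1-\Delta/2}\Big)^2>1 .
\]
So $ab|uv\in\mathcal Q$, and Lemma~\ref{le:assemble} shows that the block tree is correct.

\paragraph{Centers.} For all $s$ and $x$ we have $\|\hat M_s(x)-M_s(x)\|\le\varepsilon+\varepsilon/k\le3\varepsilon/2$. Rounding $x$ down to a multiple of $\varepsilon$ changes $M_s(x)$ by at most $\varepsilon/2$ in norm. By Lemma~\ref{le:slice}(a), every parent and every exchangeable leaf is kept.

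Now let $\tau_\ell\ge\tau$, and assume \eqref{eq:n2}, which says that $\theta^3\pmin\rho\tau/k\ge4\varepsilon$. Take $a=p$ and a neighbor $b\neq\ell$ of $p$. By Lemma~\ref{le:slice}(b), $\max_s\sigma_2(\hat M_s^{p,b,\ell}(x))\ge5\varepsilon/2$ for every $x\in[0,\qm]$. So $\ell$ is not kept. \qed

\subsection{Proof of Theorem~\ref{th:ub2}}

Write $q=\qm$. For $q>1/2$ the result follows from Theorem~\ref{th:ub}, so let $q\le1/2$. Implied constants in this subsection depend only on $k$ and $\pmin$.

\paragraph{The modified tests.} Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. Chernoff's bound and the inequality $\KL\ge h^2$ show that an empirical frequency $\hat p$ with mean $p$ satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-Nt^2}$. Put $\varepsilon'=k^2\sqrt{\log(2k^4n^4/\delta)/N}$. With probability at least $1-\delta$, the empirical PMF of every set of at most four nodes is within Hellinger distance $\varepsilon'$ of its true PMF $P$. We work on this event.

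Call a PMF $Q$ on such a set \emph{plausible} if it is within $\varepsilon'$ of the empirical PMF. A superscript $Q$ denotes a quantity computed from $Q$. We replace the two tests of \textsc{Recover} by the following.
\begin{itemize}[leftmargin=*]
\item Put $ab|uv$ in $\mathcal Q$ if \eqref{eq:four} holds for every plausible $Q$ on these four nodes.
\item Keep $c$ if, for all $a,b$ as before, there are a plausible $Q$ on $\{a,b,c\}$ and an $x\in[0,q]$ such that all $M^Q_s(x)$ have rank at most one.
\end{itemize}
Each test is a first-order formula over the reals whose size depends only on $k$. By the Tarski--Seidenberg theorem it is a fixed Boolean combination of polynomial inequalities in the empirical PMF, $\varepsilon'$ and $q$. This gives the running time.

The true PMF is plausible. So all accepted quartets are true, and once the block tree is correct, all parents and exchangeable leaves are kept. It remains to show that paths are accepted and that leaves of margin at least $\tau$ are rejected.

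\paragraph{A perturbation bound.} Every plausible $Q$ satisfies $h(P,Q)\le h:=2\varepsilon'$. The identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and the Cauchy--Schwarz inequality give
\[
|\E_Qg-\E_Pg|\le2h(\E_Pg^2)^{1/2}+h^2\|g\|_\infty .
\]
Let $\psi(y)=y/\sqrt{q+y}$. This function is increasing, and it satisfies $\psi(y)\le\sqrt y$ and $\psi(y)\le k\psi(y/k)$. Fix a small constant $\kappa\in(0,1)$. If $C$ is large enough, then $N\ge CN_1$ gives $h\le\kappa\rho\,\psi(\Delta)$, and $N\ge CN_2$ gives $h\le\kappa\rho\,\psi(\tau/k)$. Whenever $h\le\kappa\rho\,\psi(y)$ with $0<y\le1$, and $\|g\|_\infty=\mathcal O(1)$, we obtain
\begin{equation}\label{eq:hell}
|\E_Qg-\E_Pg|=\begin{cases}\mathcal O(\kappa\rho)&\text{always},\\ \mathcal O(\kappa\rho y)&\text{if }\E_Pg^2=\mathcal O(q+y).\end{cases}
\end{equation}

\paragraph{Paths are accepted.} Let $a-b-u-v$ be a path, and put $y=1-e^{-d_{b,u}}\ge\Delta$. With $Y_i=\mathbf e_{X_i'}$, define
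\[
A=\frac{\theta_u}{\theta_b}\Sigma_{u,b}\Sigma_{b,b}^{-1},\qquad R=(Y_u-\pi_{u'})-A(Y_b-\pi_{b'}).
\]
Both are bounded, and $|\det A|=(1-y)w_u/w_b$. We have $\E_PR=0$. Also $\E_PY_aR^\top=\Sigma_{a',u'}-\Sigma_{a',b'}A^\top=0$, because $C_{a,u}=C_{a,b}C_{b,u}$.

With probability at least $1-2q$, neither $b$ nor $u$ is corrupted. In that case $R$ is within $\mathcal O(q)$ of
\[
R_0=(\mathbf e_{X_u}-\pi_u)-\Sigma_{u,b}\Sigma_{b,b}^{-1}(\mathbf e_{X_b}-\pi_b).
\]
The vector $R_0$ has mean zero and covariance $\Sigma_{u,u}^{1/2}(I-C_{u,b}C_{b,u})\Sigma_{u,u}^{1/2}$. Every singular value of $C_{b,u}$ is at least $1-y$, so $\E\|R_0\|_2^2\le2y$. Hence $\E_P\|R\|_2^2=\mathcal O(q+y)$.

Let $Q$ be plausible. Applying \eqref{eq:hell} entrywise gives
\[
\Sigma^Q_{a',u'}-\Sigma^Q_{a',b'}A^\top=\E_QY_aR^\top-\E_QY_a\,\E_QR^\top=\mathcal O(\kappa\rho y),
\qquad\Sigma^Q_{a',b'}=\Sigma_{a',b'}+\mathcal O(\kappa\rho).
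\]
For small $\kappa$, the least singular value of $\Sigma^Q_{a',b'}$ is at least $\pmin\rho/8$. So $(\Sigma^Q_{a',b'})^{-1}\Sigma^Q_{a',u'}=A^\top+\mathcal O(\kappa y)$. The determinant is Lipschitz on bounded sets, and $w_u/w_b$ is bounded away from zero. For small $\kappa$ it follows that
\[
D^Q_{a,u}/D^Q_{a,b}\le(1-y/2)\,w_u/w_b .
\]
The reversed path gives $D^Q_{b,v}/D^Q_{u,v}\le(1-y/2)\,w_b/w_u$. The product of these bounds is less than one, so the path is accepted.

\paragraph{Leaves of large margin are rejected.} Let $\tau_\ell\ge\tau$. Take $a=p$, a neighbor $b\ne\ell$ of $p$, a plausible $Q$, and $x\in[0,q]$. Let $F$, $\gamma\ge\tau/k$ and the row $s$ be as in \eqref{eq:gamma}. We show that $M_s^Q(x)$ has rank at least two.

If $\gamma\ge1/(2k)$, then $\sigma_2(M_s(x))\ge\pmin\rho/(16k)$ by \eqref{eq:gamma}. Since $M^Q_s(x)-M_s(x)=\mathcal O(\kappa\rho)$, the claim follows for small $\kappa$.

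Otherwise, by \eqref{eq:perm}, there are $t_1\ne t_2$ with $F_{s,t_1}\ge1/2$ and $|F_{s,t_2}|=\gamma$. Put
\[
K^Q=(1-x)^{-1}E_p^{-1}M^Q_s(x)P_{p,b'}^{-1}.
\]
By \eqref{eq:slice}, $K^P$ is the diagonal matrix formed from row $s$ of $F$. Entry $(t,j)$ of $E_p^{-1}M_s^Q(x)$ is the $Q$-expectation of
\[
g_{t,j}=\theta_p^{-1}\big(\mathbf 1\{X_p'=t\}-q_p/k\big)\big(\mathbf 1\{X_\ell'=s\}-x/k\big)\mathbf 1\{X_b'=j\}.
\]
The function $g_{t_2,j}$ is $\mathcal O(q)$ outside the event $\{X_p'=t_2,\ X_\ell'=s\}$. Under $P$ this event has probability at most
\[
q+\Pr(X_\ell'=s\mid X_p=t_2)=q+(1-x)F_{s,t_2}+x/k\le2q+\gamma .
\]
So $\E_Pg_{t_2,j}^2=\mathcal O(q+\gamma)$. Now use \eqref{eq:hell} with $y=\gamma$, together with $\|P_{p,b'}^{-1}\|=\mathcal O(1/\rho)$. Row $t_2$ of $K^Q-K^P$ is $\mathcal O(\kappa\gamma)$, and row $t_1$ is $\mathcal O(\kappa)$. For small $\kappa$, the principal submatrix of $K^Q$ on $\{t_1,t_2\}$ is strictly diagonally dominant by rows, and hence invertible. So $\ell$ is not kept. \qed

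\section{Sample Complexity Lower Bound}\label{ap:lb}

Write $q=\qm$, and note that $\rho\le2^{-k}\le1/4$. Implied constants in this appendix depend only on $k$.

\subsection{Preliminaries}

Define $\chi(1)=1$, $\chi(2)=-1$, and $\chi(s)=0$ for $s\ge3$. For real $z$ put $\mathbf v(z)=\frac{1+z}2\mathbf e_1+\frac{1-z}2\mathbf e_2$. Let $G[z_1,z_2]$ be the matrix with columns $\mathbf v(z_1),\mathbf v(z_2),\mathbf e_3,\dots,\mathbf e_k$. Its determinant is $(z_1-z_2)/2$. For $0<\alpha<1$, let $B_\alpha=G[\alpha,-\alpha]$. This channel preserves the uniform distribution, and with uniform marginals it gives an edge of length $\log(1/\alpha)$.

Let $\nu$ be the PMF $E(q)\mathbf v(0)$. Then
\begin{equation}\label{eq:dens}
\big(E(q)\mathbf v(z)\big)(s)=\nu(s)\big(1+\bar\theta z\chi(s)\big),\qquad
\bar\theta=\frac\theta{\theta+2q/k}\le\min\Big\{\frac{k\theta}2,\ 1-\frac{2q}k\Big\}.
\end{equation}

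Suppose that a leaf has $P_{\ell'|p}=E(q)G[z_1,z_2]$. For $x\in[0,q]$ we have $F_\ell(x)=\lambda G[z_1,z_2]+(1-\lambda)O/k$, with $\lambda=\theta/(1-x)\le1$. Its first two columns are at $\ell_1$ distance $\lambda|z_1-z_2|$, while those of a permutation matrix $\Pi$ are at distance $2$. By the triangle inequality and by convexity,
\begin{equation}\label{eq:margin}
\max_t\tfrac12\big\|(F_\ell(x)-\Pi)\mathbf e_t\big\|_1\ge\max\Big\{\tfrac12-\tfrac\lambda4|z_1-z_2|,\ \ \tfrac12\big\|F_\ell(x)\pi_p-\Pi\pi_p\big\|_1\Big\}.
\end{equation}
In particular, a leaf with channel $B_\alpha$ and error probability $q$ has margin at least $(1-\alpha)/2$.

\subsection{Families of distributions}

Let $m=\lfloor n/4\rfloor$. Each model has a \emph{backbone}, which is a path $r_1,r_2,\dots$ with uniform marginals and channels $B_\rho$. One copy of a fixed \emph{gadget}, with two or three new nodes, is attached to each of $r_1,\dots,r_m$. The length of the backbone is chosen so that there are $n$ nodes in total. Every error probability is $q$ unless stated otherwise. Each gadget has two versions, $0$ and $1$, which we describe at a backbone node $r$.

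\paragraph{Gadget A.} Version $0$ is the path $r-a-b-c$ with channels $B_\rho,B_{1-\Delta},B_\rho$. Version $1$ exchanges the labels $a$ and $b$.

\paragraph{Gadget B.} Version $0$ is the path $r-a-b$ with channels $B_\rho,B_{1-2\tau}$. Version $1$ exchanges the labels $a$ and $b$.

\paragraph{Gadget C.} This gadget is defined when $\tau\le q/(4k^2)$. Put $\eta=2k\tau\le q/(2k)$ and $\beta=\sqrt{1-\eta^2}$. Version $0$ is a path $r-a-b$, and we put $Z=\chi(X_a)$. Version $1$ is a path $r-b-a$, and we put $Z=(\chi(X_b)-\eta)/\beta$.

Let $\omega_0$ be uniform on $\{\pm1\}$, and let $\omega_1$ give mass $(1\pm\eta)/2$ to $(\pm1-\eta)/\beta$. Both have mean $0$ and variance $1$. Their third moments are $0$ and $-2\eta/\beta$. On their supports, $|z|$ and $|\eta+\beta z|$ are at most $1+2\eta\le2$.

If $X_r\ge3$, the middle node copies $X_r$. If $X_r\le2$, the middle node takes a value in $\{1,2\}$, and in version $v$ its law is given by
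\[
\Pr(Z=z\mid X_r)=\omega_v(z)\big(1+\rho\,\chi(X_r)\,z\big).
\]
This edge has canonical correlations $1,\dots,1,\rho$.

Let $\bar q=\min\{q,1/2\}$, and put
\[
G_0=G[\eta+\beta,\ \eta-\beta],\qquad G_1=G\big[(1-\eta)/\beta,\ (-1-\eta)/\beta\big].
\]
The channel from the middle node to the leaf is $E(\bar q)G_v$. It is stochastic, because the entries of $G_v$ are at least $-\eta\ge-\bar q/k$. The error probability of the leaf is $1-\theta/(1-\bar q)\in[0,q]$, so the channel to the noisy leaf is $E(q)G_v$. In both versions, given $X_r\le2$ and $Z$, the two observations are therefore independent with laws
\begin{equation}\label{eq:obsC}
X_a'\sim E(q)\mathbf v(Z),\qquad X_b'\sim E(q)\mathbf v(\eta+\beta Z).
\end{equation}

\paragraph{These models lie in $\mathcal M$ and have $\Tex=\{T^*\}$.} Every inner edge has length $d_{\max}$ or $d_{\min}$. For the backbone and for gadgets A and B, the marginals are uniform and all lengths are at most $d_{\max}$. Their leaves have margin at least $3/8$ or at least $\tau$, by \eqref{eq:margin}.

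For gadget C, write $\pi^y=(1+y\chi)/k$. The marginals of the parent and the leaf are $\pi^0$ and $\pi^{(1-\bar q)\eta}$ in version $0$. They are $\pi^\eta$ and $\pi^0$ in version $1$. All their entries are at least $1/(2k)$. The leaf edge satisfies
\[
e^{-d_{\ell,p}}=(1-\bar q)^{k-1}|\det G_v|\sqrt{\det P_p/\det P_\ell}\ \in\ \big[\beta(1-\bar q)^{k-1},\ (1-\bar q)^{k-1}\big],
\]
so $0<d_{\ell,p}\le k\log2\le d_{\max}$.

In version $1$ we have $F_\ell(x)\pi^\eta=\pi^0$, so the second term in \eqref{eq:margin} is $\eta/k$. In version $0$ we have $F_\ell(x)\pi^0=\pi^{\lambda\eta}$. If $\lambda\ge1/2$, the second term is at least $\eta/(2k)$. If $\lambda<1/2$, the first term is at least $1/4$. In all cases the margin is at least $\eta/(2k)=\tau$.

\subsection{KL divergence computation}

Let $P^{(0)}$ be the law of $\mathbf X'$ when all gadgets are in version $0$. For $1\le j\le m$, let $P^{(j)}$ be its law when only gadget $j$ is in version $1$.

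The variable $\Gamma=\max\{X_{r_i},2\}$ is the same for all backbone nodes. Revealing it can only increase the divergence. The joint law of $X_{r_j}$, $\Gamma$ and the observations outside gadget $j$ is the same in models $0$ and $j$. Given $\Gamma=s\ge3$, the observations in gadget $j$ are independent with law $E(q)\mathbf e_s$ in both versions. So only $\Gamma=2$ contributes. Given $\Gamma=2$ and the outside observations, the law of the gadget depends only on the posterior mean $\mu$ of $\chi(X_{r_j})$.

\paragraph{The posterior mean is small.} We claim that
\begin{equation}\label{eq:mu}
|\mu|\le16k^2\theta .
\end{equation}
This is trivial if $q\le1/2$, so let $q>1/2$. Given $\Gamma=2$, the backbone is a binary symmetric Markov chain with correlation $\rho$. By \eqref{eq:dens} and \eqref{eq:obsC}, each observation has a conditional density $1+\bar\theta z\chi$ with respect to $\nu$, where $|\bar\theta z|\le\min\{k\theta,1-q/k\}$. The logarithm of this density has modulus at most $2k^2\theta$.

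Given the value of a backbone node, the likelihood of its own observation and those of its gadget is an average of products of at most four such densities. These observations therefore contribute a log-likelihood ratio of modulus at most $16k^2\theta$. Passing a log-likelihood ratio $y$ along a backbone edge turns it into $2\artanh(\rho\tanh(y/2))$. By convexity of $\artanh$ on $[0,1)$, this has modulus at most $\rho|y|$. So the posterior log-odds at $r_j$ have modulus at most $16k^2\theta\,(1+2\sum_{i\ge1}\rho^i)\le32k^2\theta$. Since $\mu$ is the hyperbolic tangent of half the log-odds, \eqref{eq:mu} follows.

\medskip
Let $f_v$ be the conditional density of the observations in gadget $j$, in version $v$, with respect to a product of copies of $\nu$. The chain rule and the bound of KL divergence by chi-squared divergence give
\begin{equation}\label{eq:chi}
\KL\big(P^{(j)}\,\|\,P^{(0)}\big)\le\sup_\mu\frac{\max(f_0-f_1)^2}{\min f_0},
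\end{equation}
where $\mu\in[-1,1]$ satisfies \eqref{eq:mu}. We abbreviate $\chi_i=\chi(X_i')$ and $S_i=\chi(X_i)$.

\paragraph{Gadgets A and B.} For gadget A, $f_v=\E\prod_{i\in\{a,b,c\}}(1+\bar\theta S_i\chi_i)$, with the expectation over the $S_i$. In version $0$,
\[
\E S_a=\rho\mu,\qquad\E S_b=(1-\Delta)\rho\mu,\qquad\E S_aS_c=(1-\Delta)\rho,\qquad\E S_bS_c=\rho .
\]
The moments $\E S_c$, $\E S_aS_b$ and $\E S_aS_bS_c$ are unchanged when $a$ and $b$ are exchanged. Hence
\[
f_0-f_1=\bar\theta\rho\Delta\,(\chi_a-\chi_b)(\mu-\bar\theta\chi_c)=\mathcal O(\theta^2\rho\Delta).
\]
The law of $S_a$, and that of $S_c$ given $S_b$, are both at least $3/4$ times the uniform law. So
\[
f_0\ge\tfrac9{16}\big(1+\bar\theta^2(1-\Delta)\chi_a\chi_b\big)\ge\tfrac9{16}\max\{\Delta,2q/k\}.
\]
Gadget B is gadget A with $2\tau$ in place of $\Delta$ and with $c$ summed out. Thus \eqref{eq:chi} gives
\begin{equation}\label{eq:klAB}
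\KL=\mathcal O\Big(\frac{\theta^4\rho^2\Delta^2}{q+\Delta}\Big)\ \text{ for A},\qquad
\KL=\mathcal O\Big(\frac{\theta^4\rho^2\tau^2}{q+\tau}\Big)\ \text{ for B}.
\end{equation}

\paragraph{Gadget C.} By \eqref{eq:obsC},
\[
f_v=\E\big[(1+\bar\theta Z\chi_a)\big(1+\bar\theta(\eta+\beta Z)\chi_b\big)\big].
\]
In both versions $\E Z=\rho\mu$. The second moment $\E Z^2$ is $1$ in version $0$ and $1-2\rho\mu\eta/\beta$ in version $1$. Hence, for every $\mu\in[-1,1]$,
\begin{equation}\label{eq:diffC}
f_0-f_1=2\bar\theta^2\rho\,\eta\,\mu\,\chi_a\chi_b .
\end{equation}
The second factor in $f_0$ is at least $q/k$. The first is nonnegative and has mean at least $3/4$. So $f_0\ge3q/(4k)$. Since $\tau\le q$, \eqref{eq:chi} gives
\begin{equation}\label{eq:klC}
\KL=\mathcal O\Big(\frac{\theta^6\rho^2\tau^2}{q+\tau}\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:lb}}

In each family, the $m+1$ classes $\Tex$ are distinct singletons. For gadget A even the classes $\Tall$ are disjoint, since changing the version replaces the cluster $\{b,c\}$ by $\{a,c\}$.

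Let $\mathcal A_j$ be the event that the output lies in the target class of model $j$. These events are disjoint, and $\mathcal A_j$ has probability at least $1-\delta$ under model $j$. So for some $j\ge1$, the event $\mathcal A_j$ has probability at most $\delta/m$ under model $0$. The data processing inequality gives
\[
N\,\KL\big(P^{(j)}\,\|\,P^{(0)}\big)\ge(1-\delta)\log\frac m\delta-\log2\ge\frac5{12}\log\frac m\delta\ge\frac15\log\frac n\delta,
\]
where we used $m/\delta\ge8$ and $n\le8m$.

Gadget A and \eqref{eq:klAB} now give $N=\Omega(N_1)$ in both parts of the theorem. If $\tau\le q/(4k^2)$, gadget C and \eqref{eq:klC} give $N=\Omega(N_2)$ in part (b). Otherwise $q<4k^2\tau\le1/2$, so $\theta^4\le4\theta^6$, and gadget B gives $N=\Omega(N_2)$. \qed

\subsection{Proof of Theorem~\ref{th:pair}}\label{ap:pair}

Use gadget C with $\rho=2^{-k}$ and $\tau=q/(8k^2)$, and choose the versions of the $m$ gadgets arbitrarily. This gives $2^m$ admissible models on distinct trees, with positive edge lengths and $\Tex=\{T^*\}$.

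Since $\sum_s\nu(s)\chi(s)=0$, the difference \eqref{eq:diffC} vanishes when either observation is summed out. Taking $\mu=\pm1$ shows that $P_{a'|r}$ and $P_{b'|r}$ do not depend on the version. Taking $\mu=0$ shows that $P_{a',b'}$ does not either. Different gadgets are independent given the backbone, so all noisy pairwise marginals coincide.

The function $\Phi_\ell$ depends only on pairwise marginals. The leaf of each gadget is a parent with error probability $q$ in the other version, so $\Phi_\ell(q)=0$ by \eqref{eq:phi}. All $m$ of these leaves therefore belong to $\mathcal L^{sub}$, and $|\Tsub|\ge2^m$. \qed

\end{document}
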